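# Instrument-Free Identification of Demand for Competing Goods: The Role of Heterogeneous Price Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can relative purchases of competing goods reveal what fraction of buyers is lost when all prices rise? We study a nonparametric random utility model with time-invariant product-market effects and a time-varying number of potential buyers. Both are unobserved and may be correlated with prices, and no instrument is available. We assume at least three periods, continuously distributed prices and effects, and an analyticity condition on true demand. This condition covers mixed logit and probit models with integrable tastes and a price coefficient bounded away from zero and infinity. With three or more goods, if consumers differ in price sensitivity, relative purchases identify all own- and cross-price elasticities at observed prices among smooth random utility models. If consumers do not differ, and prices and effects are bounded, no elasticity is identified. Among analytic models, heterogeneity also identifies market sizes and, up to normalization, the distribution of tastes. With two goods, the positive results hold under a rank condition that we show to be generic.

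## 1 Introduction

Firms tend to raise prices when many customers show up, and researchers rarely see the customers who leave without buying. D'Haultfœuille, Wang, Février and Wilner (2022), henceforth DWFW, deal with this problem without instruments. They compare goods that face the same flow of customers. The flow cancels from relative purchases, so elasticities can be learned from changes in relative prices. Their argument requires that the goods do not compete, and removing this requirement is the first question they leave open.

The difficulty is that, with competing goods, relative purchases seem uninformative about the decision to buy at all. Yet this margin determines the price level chosen by a multiproduct seller, and much of the effect of a merger. In a nested logit model with all goods in one nest, for instance, the nesting parameter governs this margin and has no effect on relative purchases.

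We show that this failure comes from giving all consumers the same price coefficient. Consider utilities $\delta_j-\alpha p_j+\epsilon_j$, where the joint distribution of $(\alpha,\epsilon)$ is unknown. The qualities $\delta$ are market fixed effects. The number of potential buyers is unrestricted in every market and period. We assume that each market is seen at least three times and that prices and qualities have a joint density. We also impose a regularity condition on true demand, which holds for a dense class of mixed logit and probit models. We obtain three results.

First, with three or more goods, any heterogeneity in $\alpha$ identifies the whole matrix of price elasticities at the observed prices, among all smooth random utility models of this form. The support of prices may be arbitrarily small. Conversely, if $\alpha$ is constant and prices and qualities are bounded, no entry of the matrix is identified, however many periods are observed.

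Second, if the candidate models are themselves analytic, the same heterogeneity identifies the market sizes. It also identifies qualities and the distribution of tastes, up to location and scale.

Third, with two goods, these positive results hold under a rank condition. The condition is generic, and we verify it for random coefficients logit models with an independent, continuously distributed and bounded price coefficient.

The argument rests on two symmetries. Demand is a gradient in prices, and it is also a gradient in qualities. When $\alpha$ is constant, the two restrictions coincide. When it is not, together they leave no freedom in total purchases, even though qualities are never observed.

**Related Literature.** Nonparametric identification of demand for differentiated products usually requires both instruments and the share of the outside good (Berry and Haile, 2014). Berry and Haile (2024) and Borusyak, Chen, Hull and Lei (2025) weaken the exogeneity requirements but still use price instruments. Byrne, Imai, Jain and Sarafidis (2022) and MacKay and Miller (2025) replace instruments with a supply model and, respectively, cost data or covariance restrictions. We use none of these. The idea of eliminating a common arrival process through relative purchases is DWFW's.

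The closest work on unknown market size uses the parametric model of Berry, Levinsohn and Pakes (1995), with instruments. Zhang (2024) obtains point identification from the nonlinearity of that model when market size is a parametric function of observables. Bugni, Horowitz and Zhang (2026) leave market size free, and characterize the identified set when each market is seen once. In revenue management, Vulcano, van Ryzin and Ratliff (2012) allow arrival rates to vary over time but bring in an outside estimate of market share, and Hortaçsu et al. (2023) use search data. To our knowledge, no earlier result point identifies substitution to the outside good when the taste distribution is nonparametric and market size is unrestricted. What we use in exchange is a panel in which qualities are constant.

Our tools also have precedents. The gradient representation of choice probabilities is classical (McFadden, 1981). So is the fact that the direction of a gradient determines its potential only up to a monotone transformation (Samuelson, 1950). Allen and Rehbeck (2019, 2020) use symmetry to identify utility indices and random coefficients when mean demands and utility shifters are observed. Here only the direction of the demand vector is informative, and the quality shifters are latent.

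Section 2 contains the model and the results, and Section 3 discusses their limits. All theorems are proved in the appendix.

## 2 Identifying demand from relative purchases

### 2.1 Intuition

Let $q(\delta,p)$ be the vector of purchase probabilities. Because market size is unrestricted, the data cannot separate $q$ from $\tilde q=\mu q$, where $\mu(\delta,p)$ is a positive scalar. Elasticities are identified only if the model prevents $\mu$ from depending on prices. If the goods compete in neither system, this is immediate: for $l\ne j$, we have $0=\partial\tilde q_j/\partial p_l=q_j\,\partial\mu/\partial p_l$.

With competition, consider the nested logit model

$$q_j=\frac{e^{\delta_j-\alpha p_j}}{S}\cdot\frac{S^{\theta}}{1+S^{\theta}},\qquad S=\sum_l e^{\delta_l-\alpha p_l},\qquad \theta\in(0,1].$$

If $p$ denotes log prices, relative purchases follow DWFW's fixed effects logit for every $\theta$. The elasticity of total purchases to a common price increase is $-\alpha\theta/(1+S^\theta)$, and it is not identified.

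To see what heterogeneity adds, let $U$ be a consumer's maximized utility. Measure average surplus in two units:

$$V=E[U/\alpha],\qquad W=E[U].$$

Then $q=-\nabla_pV=\nabla_\delta W$. For $\mu q$ to be a gradient in prices too, $\mu$ must be unchanged by price changes that keep $V$ constant. Such changes can price any given good out of the market, after which its quality is irrelevant. This suggests that $\mu$ is a function of $V$ alone. Exchanging the roles of prices and qualities suggests that it is also a function of $W$ alone.

Now suppose that only good 1 is offered, and let $B$ be the event of a purchase. The Jacobian determinant of $(V,W)$ with respect to $(\delta_1,p_1)$ is

$$\Pr(B)^2-E[\alpha 1_B]\,E[\alpha^{-1}1_B].$$

By the Cauchy–Schwarz inequality, it vanishes only if all buyers have the same $\alpha$. Otherwise $V$ and $W$ can be moved separately, and $\mu$ must be constant.

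This reasoning is only heuristic. It treats $\delta$ as known, whereas a rival model may assign entirely different qualities to the markets. It also uses unbounded price variation. The proofs deal with both issues.

### 2.2 Setup and assumptions

We observe independent and identically distributed markets, and omit the market index. A market has $J\ge2$ goods with unobserved qualities $\delta\in\mathbb R^J$, and $K$ periods. In period $k$, prices are $p^k\in\mathbb R^J$ and the unobserved market size is $M^k>0$. A price may be replaced throughout by a known increasing transformation of it, such as its logarithm.

A consumer facing prices $p$ obtains utility $0$ from not buying, and

$$u_j=\delta_j-\alpha p_j+\epsilon_j$$

from good $j$. Let $C_j$ be the event that she chooses $j$. Define

$$q_j(\delta,p)=\Pr(C_j),\qquad Q=\sum_jq_j,\qquad \rho=q/Q .$$

Thus $\rho$ is the vector of relative purchases.

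**Assumption 1 (Demand and data).**

1. Tastes $(\alpha,\epsilon)$ have the same distribution $F$ in every market and period, with $\alpha>0$. Given $\alpha$, the vector $\epsilon$ has a continuous and positive density on $\mathbb R^J$. The function $q$ is infinitely differentiable.
2. Let $\lambda^k=M^kq(\delta,p^k)$. We observe the prices and either the vectors $\lambda^k$ or sales counts $n^k_j$. In the second case, given $\delta$ and all prices and market sizes, the counts are independent Poisson variables with means $\lambda^k_j$.

The stability of $F$ and $\delta$ over time is our counterpart of DWFW's parallel trends condition. The number of customers may change freely, but their composition may not. Nothing is assumed about how market sizes relate to prices or qualities, and $\alpha$ and $\epsilon$ may be dependent.

Observing $\lambda^k$ is the usual convention of ignoring sampling error in market-level sales. The Poisson version allows small and zero sales, but not feedback from sampling noise to prices or period lengths.

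**Assumption 2 (Variation).** $K\ge3$, and $(\delta,p^1,\dots,p^K)$ has a Lebesgue density.

Prices must therefore vary within markets, for example with costs or inventories. The sources of this variation need not be observed, nor independent of qualities and market sizes. The support of the density is unrestricted.

Let $\beta=1/\alpha$, and define

$$V(\delta,p)=E\big[\beta\max(0,u_1,\dots,u_J)\big],\qquad r_j(\delta,p)=E[\beta1_{C_j}],\qquad A_{jl}=\frac{\partial q_j}{\partial\delta_l}.$$

**Assumption 3 (Regularity of true demand).** The support of $\alpha$ is a compact subset of $(0,\infty)$, and $E\|\epsilon\|<\infty$. For some $\eta>0$, the functions $q$ and $r$ extend to bounded holomorphic functions on $\{z\in\mathbb C^{2J}:\|\operatorname{Im}z\|<\eta\}$.

Given the first sentence, the second holds whenever $\epsilon$ is the sum of a vector $\nu$ and of logit or nonsingular normal errors independent of $(\alpha,\nu)$ (Appendix A.1). The errors may be arbitrarily small, and the distribution of $(\alpha,\nu)$ is otherwise free. Every taste distribution is a weak limit of such distributions; compare McFadden and Train (2000).

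A *structure* consists of $F$ and of the distribution of $(\delta,(p^k,M^k)_k)$. We call a structure *equivalent* to the true one if it satisfies Assumption 1 and generates the same distribution of observables. We mark its components with tildes. An equivalent structure need not satisfy Assumptions 2 and 3.

Both kinds of data determine the distribution of $(p^k,\lambda^k)_k$. For counts, this is the usual identifiability of Poisson mixtures (Teicher, 1961): for $t\in[0,1]^{JK}$,

$$E\Big[\prod_{j,k}(1-t_{jk})^{n_j^k}\,\Big|\,p^1,\dots,p^K\Big]=E\Big[e^{-\sum_{j,k}t_{jk}\lambda_j^k}\,\Big|\,p^1,\dots,p^K\Big].$$

The true structure and an equivalent one can therefore be placed on one probability space, with the same $(p^k,\lambda^k)_k$. We call any such construction a *matching*. Price elasticities are *identified* if, for every equivalent structure and every matching, almost surely

$$\frac{\partial\ln\tilde q_j}{\partial p_l}(\tilde\delta,p^k)=\frac{\partial\ln q_j}{\partial p_l}(\delta,p^k)\quad\text{for all }j,l,k. \tag{1}$$

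When $\lambda^k$ is observed, this determines the elasticities market by market. With counts, it determines their joint distribution with the data.

### 2.3 Identification results

#### 2.3.1 Price elasticities

**Theorem 2.1.** *Suppose that Assumptions 1–3 hold, $J\ge3$, and $\alpha$ is not almost surely constant. Then price elasticities are identified. More precisely, consider any equivalent structure and any matching. Almost surely, for each $k$, there are numbers $a,\mu>0$ such that*

$$(d,w)\mapsto\tilde q(\tilde\delta+ad,\;p^k+w)\qquad\text{and}\qquad(d,w)\mapsto\mu\,q(\delta+d,\;p^k+w) \tag{2}$$

*have the same Taylor series at zero.*

The theorem identifies every local feature of demand in prices that does not depend on its scale. This includes the elasticity of total purchases, diversion to the outside good, and curvature.

The result does not come from extrapolating the data. Rival models are only required to be smooth, and they need only fit the data on its support. Analyticity serves to show that the true demand system cannot satisfy certain degenerate differential identities. Moreover, the proof of (1) uses only three properties of $\tilde q$: positivity, smoothness, and the symmetry of its two Jacobians. It therefore also excludes rivals outside discrete choice that have these properties.

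Heterogeneity in $\alpha$ cannot be replaced by heterogeneity in $\epsilon$, however rich.

**Theorem 2.2.** *Suppose that Assumption 1 holds, $E\|\epsilon\|<\infty$, $\alpha$ is constant, and qualities and prices have bounded support. For any $J$ and $K$, there are an equivalent structure and a matching for which, almost surely, the left-hand side of (1) is strictly smaller than the right-hand side for all $j,l,k$.*

Hence, under Assumptions 1–3, with $J\ge3$ and bounded supports, **price elasticities are identified if and only if consumers differ in price sensitivity.**

#### 2.3.2 Tastes and total demand

Counterfactuals far from the observed prices require a restriction on the candidate models as well. Analyticity is sufficient.

**Theorem 2.3.** *Under the conditions of Theorem 2.1, consider an equivalent structure for which $\tilde q$ is real analytic. There are constants $a>0$ and $b\in\mathbb R^J$ such that $(\tilde\alpha,\tilde\epsilon)$ is distributed as $(a\alpha,a\epsilon-b)$ and, in every matching, almost surely*

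$$\tilde\delta=a\delta+b,\qquad \tilde M^k=M^k\quad\text{for all }k.$$

The constants $a$ and $b$ only change the units and origin of quality. Within the analytic class, the distribution of expected sales and revenue at any counterfactual prices is thus identified, without a supply-side assumption. This class contains the mixed logit and probit models described above, with unknown mixing distributions.

The theorem also shows that, within this class, a model with constant $\alpha$ cannot mimic one that meets the conditions of Theorem 2.1. The data reveal which case applies.

#### 2.3.3 Two goods

One step of the proof uses a third good. With two goods, we replace it with a rank condition. An *indifference curve* is a set $\{p:V(\delta,p)=v\}$, for given $\delta$ and $v>0$.

**Assumption 4 (Rank).** The nine functions $A_{11}$, $A_{12}$, $A_{22}$, $q_1$, $q_2$ and $q_jr_l$, $j,l\in\{1,2\}$, are linearly independent on at least one indifference curve.

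**Theorem 2.4.** *Suppose that $J=2$ and Assumptions 1–3 hold.*

1. *Under Assumption 4, the conclusions of Theorems 2.1 and 2.3 hold.*
2. *Assumption 4 holds if $\epsilon$ is the sum of $\nu$ and standard logit errors, where $\alpha$, $\nu$ and the errors are independent, $\alpha$ has no atoms, and $E[e^{t'\nu}]<\infty$ for all $t$.*
3. *Let $F^*$ be a taste distribution as in part 2. Then $(1-t)F+tF^*$ satisfies Assumption 4 for all but finitely many $t\in[0,1]$.*

Part 2 covers normal random coefficients on fixed product characteristics, combined with a bounded and continuously distributed price coefficient. Part 3 is the sense in which the condition is generic.

## 3 Conclusion

Relative purchases can identify demand even when goods compete. With three or more goods, and under our regularity and bounded-support conditions, they do so exactly when price sensitivity is heterogeneous.

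Several questions remain. We do not know whether heterogeneity alone suffices with two goods, or whether two periods suffice with three goods. We have not studied estimation, which is likely to be difficult when $\alpha$ is nearly constant. Finally, our assumptions do not nest those of DWFW. We allow competition and nonparametric tastes, but we need continuous price variation. With small counts, we also exclude the sales-triggered price changes and sell-outs of their application.

## References

Allen, R. and J. Rehbeck (2019). Identification with additively separable heterogeneity. *Econometrica* 87.

Allen, R. and J. Rehbeck (2020). Identification of random coefficient latent utility models. arXiv:2003.00276.

Berry, S. and P. Haile (2014). Identification in differentiated products markets using market level data. *Econometrica* 82.

Berry, S. and P. Haile (2024). Nonparametric identification of differentiated products demand using micro data. *Econometrica* 92.

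Berry, S., J. Levinsohn and A. Pakes (1995). Automobile prices in market equilibrium. *Econometrica* 63.

Borusyak, K., J. Chen, P. Hull and L. Lei (2025). Nonparametric identification of demand without exogenous product characteristics. arXiv:2512.23211.

Bugni, F., J. Horowitz and L. Zhang (2026). Demand estimation without knowledge of outside good shares. arXiv:2602.19154.

Byrne, D., S. Imai, N. Jain and V. Sarafidis (2022). Instrument-free identification and estimation of differentiated products models using cost data. *Journal of Econometrics* 228.

D'Haultfœuille, X., A. Wang, P. Février and L. Wilner (2022). Instrument-free demand estimation using relative prices variation, with an application to railway transportation. arXiv:2206.04424, revised version.

Hortaçsu, A., O. Natan, H. Parsley, T. Schwieg and K. Williams (2023). Demand estimation with infrequent purchases and small market sizes. *Quantitative Economics* 14.

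MacKay, A. and N. Miller (2025). Estimating models of supply and demand: Instruments and covariance restrictions. *American Economic Journal: Microeconomics* 17.

McFadden, D. (1981). Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press.

McFadden, D. and K. Train (2000). Mixed MNL models for discrete response. *Journal of Applied Econometrics* 15.

Samuelson, P. (1950). The problem of integrability in utility theory. *Economica* 17.

Teicher, H. (1961). Identifiability of mixtures. *Annals of Mathematical Statistics* 32.

Vulcano, G., G. van Ryzin and R. Ratliff (2012). Estimating primary demand for substitutable products from sales transaction data. *Operations Research* 60.

Zhang, L. (2024). Identification and estimation of market size in discrete choice demand models. Working paper.

# Appendix

"Smooth" means infinitely differentiable, and "a.e." refers to Lebesgue measure. We write $e=\beta\epsilon$, so that $\beta u_j=\beta\delta_j+e_j-p_j$. Rescaling utility, we take $E\beta=1$, except in Appendix E.2, where the scale is that of the logit errors.

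## A Preliminaries

### A.1 Mixed logit and probit models

Condition on $(\alpha,\nu)$ and put $t=\delta-\alpha p+\nu$. With unit-scale logit errors, the choice probabilities are $e^{t_j}/(1+\sum_le^{t_l})$. If $|\operatorname{Im}t_l|<\pi/3$ for all $l$, the denominator has real part at least $1+\frac12\sum_l|e^{t_l}|$. The ratio is then holomorphic and bounded by 2. Other scales only change the width of the strip.

With normal errors of variance $\Sigma$, the choice probabilities are entire in $t$ and bounded by $\exp(\frac12\operatorname{Im}t'\,\Sigma^{-1}\operatorname{Im}t)$.

Since $\alpha$ and $\beta$ are bounded, integrating over $(\alpha,\nu)$ gives Assumption 3. In both cases the error density is bounded, continuous and positive, so Assumption 1.1 holds as well.

### A.2 Symmetry

**Lemma A.1.** *Under Assumption 1, the matrices $\partial_pq$ and $A=\partial_\delta q$ are symmetric. Moreover, $A_{jl}<0$ for $j\ne l$, and $\sum_lA_{jl}\ge0$. Under Assumption 3, $\nabla_pV=-q$ and $\nabla_\delta V=r$. Hence $V$ is analytic and $A_{jl}=-\partial r_l/\partial p_j$.*

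**Proof.** Let $U=\max(0,u_1,\dots,u_J)$. Ties have probability zero. By dominated convergence, $q$ is the $\delta$-gradient of $E[U(\delta,p)-U(0,p)]$, and $-q$ is the $p$-gradient of $E[\beta U(\delta,p)-\beta U(\delta,0)]$. Both integrands are bounded. This proves symmetry, and the formulas for $V$ follow in the same way. Also, $\sum_lA_{jl}=\partial Q/\partial\delta_j\ge0$.

Now raise $\delta_2$ by $h\in(0,1)$. Good 1 gains no consumer. It loses those with $u_1\in[1,2]$, $0<u_1-u_2<h$, and $u_l\in[-1,0]$ for $l\ge3$. Given $\alpha$, these values of $\epsilon$ have volume $h$ and lie in a compact set that does not depend on $h$. The density has a positive minimum on that set. Hence $A_{12}<0$, and likewise for other pairs. ∎

### A.3 Flat functions

A smooth function is *flat* at a point if its Taylor series there is zero. We use two standard facts.

**(F1)** A smooth function $f$ that vanishes a.e. on a measurable set is flat at almost every point of that set. Indeed, $\{f=0,\nabla f\ne0\}$ is a hypersurface, hence null, and the argument can be repeated for each derivative.

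**(F2)** An analytic function on a connected open set is identically zero if it is flat at one point, or if it vanishes on a set of positive measure.

### A.4 Limits and coordinates

Suppose that Assumption 3 holds. By Montel's theorem, if real translates of $q$ or $r$ converge pointwise on $\mathbb R^{2J}$, they converge locally uniformly with all their derivatives. The limit has a bounded holomorphic extension to the same complex domain. We use two such limits.

**(L1)** Let the prices of all goods outside a given subset tend to $+\infty$. Then $q$, $r$ and $A$ converge to their counterparts in the model offering only that subset, with zeros in the other entries.

**(L2)** Let $p_1,p_2\to-\infty$, with $y=p_1-p_2$ and all other arguments fixed. Put $\Delta=\delta_1-\delta_2$ and $D=\beta\Delta+e_1-e_2$, and define

$$\bar q(\Delta,y)=\Pr(D>y),\qquad\bar r(\Delta,y)=E[\beta1\{D>y\}],\qquad\bar a=-\partial_y\bar r .$$

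Then $V\to\infty$ and

$$(q_1,q_2)\to(\bar q,1-\bar q),\qquad(r_1,r_2)\to(\bar r,1-\bar r),\qquad A_{11},\,A_{22},\,-A_{12}\to\bar a .$$

Here $\bar a\ge0$ and $\int\bar a\,dy=1$. The same limit applies to any pair of goods, and to the two-good models obtained in (L1).

Finally, let $v=V(\delta,p)$ and $x=(p_j-p_J)_{j<J}$. When all prices rise together, $V$ falls from $\infty$ to $0$, with derivative $-Q<0$. Hence $(\delta,p)\mapsto(\delta,v,x)$ is an analytic diffeomorphism onto $\mathbb R^J\times(0,\infty)\times\mathbb R^{J-1}$.

## B Proof of Theorem 2.1

### B.1 Main proof

Fix an equivalent structure. For a smooth diffeomorphism $T$ between open subsets of $\mathbb R^J$, with Jacobian $\partial T$, define

$$\mathcal E_T=\{(\delta,p):\tilde\rho(T(\delta),p)=\rho(\delta,p)\},\qquad g(\delta,p)=\ln\frac{\tilde Q(T(\delta),p)}{Q(\delta,p)} .$$

The function $g$ is smooth, and

$$\tilde q(T(\delta),p)=e^{g}q(\delta,p)\quad\text{on }\mathcal E_T. \tag{3}$$

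The proof rests on two lemmas. Both maintain Assumptions 1 and 3 and suppose that $\alpha$ is not constant. The first says that two periods determine the rival's qualities up to countably many relabellings.

**Lemma B.1.** *Let $J\ge2$. For a.e. $(p^1,p^2)$, there are a null set $Z\subset\mathbb R^J$ and countably many smooth diffeomorphisms $T_n$ between open sets with the following property. If $\delta\notin Z$ and $\tilde\rho(\tilde\delta,p^k)=\rho(\delta,p^k)$ for $k=1,2$, then $\tilde\delta=T_n(\delta)$ for some $n$.*

The second says that a relabelling can fit a further period only in a trivial way.

**Lemma B.2.** *Let $J\ge3$. For every $T$, at almost every point of $\mathcal E_T$, we have $\nabla g=0$ and $\partial T$ is a multiple of the identity.*

Write $T=(T^1,\dots,T^J)$, and let $m=\partial T^1/\partial\delta_1$. Given $l$, choose $j\ne l$. By Lemma B.2 and (F1), a.e. on $\mathcal E_T$,

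$$\partial_{\delta_l}m=\partial_{\delta_l}\partial_{\delta_j}T^j=\partial_{\delta_j}\partial_{\delta_l}T^j=0 .$$

So all second derivatives of $T$ vanish a.e. on $\mathcal E_T$. Applying (F1) again, at almost every $(\delta^*,p^*)\in\mathcal E_T$ the following functions are flat:

$$g-g(\delta^*,p^*),\qquad T(\delta)-T(\delta^*)-m(\delta^*)(\delta-\delta^*),\qquad\tilde q(T(\delta),p)-e^gq .$$

At such a point, the two functions in (2) have the same Taylor series, with $\tilde\delta=T(\delta^*)$, $a=m(\delta^*)$ and $\mu=e^{g(\delta^*,p^*)}$. In particular $a\tilde A_{12}=\mu A_{12}$, so $a>0$ by Lemma A.1.

Now take a matching, and condition on $(p^1,p^2)$. By Assumption 2, for almost every value of these prices, Lemma B.1 applies and $(\delta,p^3)$ has a conditional density. Relative purchases agree in all three periods. Therefore, almost surely, $\tilde\delta=T_n(\delta)$ and $(\delta,p^3)\in\mathcal E_{T_n}$ for some $n$.

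The exceptional points of the countably many sets $\mathcal E_{T_n}$ form a null set, which $(\delta,p^3)$ avoids almost surely. This proves the statement about (2) for $k=3$. Permuting the periods proves it for every $k$, and (1) follows. ∎

### B.2 Proof of Lemma B.1

We first show that no change of qualities leaves the relative purchases of two goods unchanged at all prices.

**Lemma B.3.** *Suppose that Assumptions 1 and 3 hold and $\alpha$ is not constant. Consider the model offering only two of the goods, labelled 1 and 2. For a.e. $\delta\in\mathbb R^2$, the only $n\in\mathbb R^2$ such that*

$$q_1(An)_2-q_2(An)_1=0\quad\text{for all }p\in\mathbb R^2 \tag{4}$$

*is $n=0$.*

**Proof.** In the limit (L2), equation (4) becomes $\bar a\,(n_2-n_1)=0$. Since $\int\bar a\,dy=1$, any solution is a multiple of $\mathbf 1=(1,1)'$.

Suppose that $n=\mathbf 1$ solves (4) on a set of $\delta$ of positive measure. By (F2), it does so for all $\delta$. Then $\rho_1(\delta+\ell\mathbf 1,p)$ does not depend on $\ell$. Letting $\ell\to\infty$ gives

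$$\rho_1(\delta,p)=\Pr(D>p_1-p_2)\quad\text{for all }(\delta,p).$$

Choose $\zeta$ that is not an atom of $\beta$ and satisfies $0<\Pr(\beta>\zeta)<1$. Evaluate the last identity at $(\delta+\ell\mathbf 1,\,p+\zeta\ell\mathbf 1)$. This shift adds $(\beta-\zeta)\ell$ to both $\beta u_1$ and $\beta u_2$. Letting $\ell\to\infty$, we obtain

$$\Pr(D>y\mid\beta>\zeta)=\Pr(D>y)\quad\text{for all }y\text{ and }\Delta.$$

Thus $E[D\mid\beta>\zeta]=E[D]$ for all $\Delta$. Comparing the coefficients of $\Delta$ gives $E[\beta\mid\beta>\zeta]=E\beta$, a contradiction. ∎

We return to $J$ goods. The kernel of $\partial_\delta\rho$ is $\{n:An\in\operatorname{span}(q)\}$. It is nontrivial because the entries of $\rho$ sum to one. If $n$ is in this kernel and $n'q=0$, then

$$0=n'An=\sum_{j<l}(-A_{jl})(n_j-n_l)^2+\sum_j\Big(\sum_lA_{jl}\Big)n_j^2 .$$

By Lemma A.1 the entries of $n$ are equal, so $n=0$. The kernel is therefore a line.

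If this line, spanned by $n$, does not depend on $p$, then by (L1) each pair of entries of $n$ satisfies (4) in the corresponding two-good model. Lemma B.3 excludes this for a.e. $\delta$. Hence the map

$$\Pi(\delta)=\big(\rho(\delta,p^1),\rho(\delta,p^2)\big)$$

has rank $J$ at some $(\delta,p^1,p^2)$. By (F2), it has rank $J$ at almost every such triple.

Fix $(p^1,p^2)$ such that the rank is $J$ for a.e. $\delta$, and define $\tilde\Pi$ in the same way from $\tilde\rho$. Cover the points of rank $J$ by countably many open sets $O_i$, each with a projection $\pi_i$ on $J$ coordinates such that $\pi_i\Pi$ is a diffeomorphism on $O_i$. The map

$$H_i=(\pi_i\Pi|_{O_i})^{-1}\circ\pi_i\tilde\Pi$$

is smooth on an open subset of $\mathbb R^J$. If $\delta\in O_i$ and $\Pi(\delta)=\tilde\Pi(\tilde\delta)$, then $\delta=H_i(\tilde\delta)$.

Let $Z$ consist of the points where $\Pi$ has rank below $J$, together with the critical values of all the $H_i$. It is null by Sard's theorem. The regular points of each $H_i$ can be covered by countably many open sets on which $H_i$ is a diffeomorphism. The inverses of these restrictions are the required $T_n$. ∎

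### B.3 The restriction implied by the two symmetries

Fix $T$ and write $\mathcal E=\mathcal E_T$. For smooth functions, $f\doteq h$ means that $f=h$ a.e. on $\mathcal E$. By (F1), such relations may be differentiated.

In the coordinates $(\delta,v,x)$, define

$$\gamma=\partial g/\partial v,\qquad c=\partial g/\partial\delta,\qquad N=(\partial T)^{-1}.$$

The gradient of $g$ in $\delta$ at fixed prices is then $\gamma r+c$.

**Lemma B.4.** *Let $J\ge2$, under Assumptions 1 and 3. Then $\partial g/\partial x\doteq0$, and a.e. on $\mathcal E$,*

$$(A+\gamma\,qr'+qc')\,N\quad\text{is symmetric.} \tag{5}$$

*Moreover, for almost every $z^*=(\delta^*,v^*,x^*)$ in $\mathcal E$, property (5) holds on the entire surface $\{\delta=\delta^*,v=v^*\}$, with $(\gamma,c,N)$ held at their values at $z^*$.*

**Proof.** Differentiate (3) in prices. Since $\partial_pq$ and $\partial_p\tilde q$ are symmetric, we get $q_j\,\partial_{p_l}g\doteq q_l\,\partial_{p_j}g$. So $\nabla_pg$ is parallel to $q$ a.e. on $\mathcal E$. Changing $x$ at fixed $(\delta,v)$ moves prices orthogonally to $q$. Hence $\partial g/\partial x\doteq0$. Differentiating this relation gives $\partial\gamma/\partial x\doteq0$ and $\partial c/\partial x\doteq0$.

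Next, differentiate (3) in $\delta$ at fixed prices:

$$\tilde A\,\partial T\doteq e^g(A+\gamma\,qr'+qc').$$

Since $\tilde A$ is symmetric, (5) follows.

At almost every $z^*\in\mathcal E$, the antisymmetric part of the matrix in (5) is flat, and so are $\partial\gamma/\partial x$ and $\partial c/\partial x$. The matrix $N$ depends on $\delta$ only. Freezing $(\gamma,c,N)$ therefore does not alter the Taylor series in $x$ at $z^*$. After freezing, the antisymmetric part is analytic in $x$, so it vanishes for all $x$ by (F2). ∎

### B.4 Proof of Lemma B.2

**Step 1: $N$ is diagonal.** By (5), there is a vector $d$ such that $(AN)_{ij}-(AN)_{ji}\doteq q_jd_i-q_id_j$. For distinct $i,j,l$, we can eliminate $d$:

$$q_l\big[(AN)_{ij}-(AN)_{ji}\big]+q_i\big[(AN)_{jl}-(AN)_{lj}\big]+q_j\big[(AN)_{li}-(AN)_{il}\big]\doteq0 .$$

For fixed $\delta$, the left-hand side is analytic in $p$. By Fubini's theorem and (F2), for almost every point $(\delta,p^*)$ of $\mathcal E$, it vanishes at $(\delta,p)$ for all $p$.

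Let all prices other than $p_i$ and $p_j$ tend to $+\infty$. By (L1), we obtain (4) for goods $i$ and $j$, with $n=(N_{il},N_{jl})'$. Lemma B.3 gives $N_{il}\doteq0$. Because $J\ge3$, this applies to every $i\ne l$.

Consequently $\partial T\doteq\operatorname{diag}(m_1,\dots,m_J)$, where $m_j=\partial T^j/\partial\delta_j$ is nonzero a.e. on $\mathcal E$. Also,

$$\partial_{\delta_l}m_j=\partial_{\delta_j}\partial_{\delta_l}T^j\doteq0\qquad(l\ne j). \tag{6}$$

**Step 2: $c\doteq0$.** By Lemma B.4, for almost every $z^*\in\mathcal E$ and all $j\ne l$,

$$m_j(A_{jl}+\gamma q_jr_l+q_jc_l)=m_l(A_{jl}+\gamma q_lr_j+q_lc_j)$$

on the surface $\{\delta=\delta^*,v=v^*\}$, with $m_j$, $m_l$, $\gamma$ and $c$ frozen.

Move along this surface so that every price except $p_j$ tends to $+\infty$. Then $p_j$ converges to the finite solution of $E(\beta\delta^*_j+e_j-p_j)^+=v^*$. By (L1), $q_j$ has a positive limit, while $q_l$, $r_l$ and $A_{jl}$ tend to zero. Hence $c_l=0$.

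It follows that $\partial\gamma/\partial\delta=\partial c/\partial v\doteq0$. In the coordinates $(\delta,v,x)$, we have therefore shown that

$$\partial\gamma/\partial x\doteq0,\qquad\partial\gamma/\partial\delta\doteq0, \tag{7}$$

$$m_j(A_{jl}+\gamma q_jr_l)\doteq m_l(A_{jl}+\gamma q_lr_j). \tag{8}$$

**Step 3: the $m_j$ are equal.** Suppose instead that $m_1\ne m_2$ on a subset of $\mathcal E$ of positive measure. Choose $z^*$ in this subset at which $m_1m_2\ne0$ and (6)–(8) hold to infinite order. Since $A_{12}\ne0$, equation (8) implies $\gamma(z^*)\ne0$.

We first extend (8) to a global identity. Where $m_1\ne m_2$, define

$$\kappa=\frac{m_1q_1r_2-m_2q_2r_1}{(m_2-m_1)A_{12}} .$$

By (8), $\kappa-1/\gamma$ is flat at $z^*$. By (7), the Taylor series of $\kappa$ at $z^*$ then involves only $v-v^*$. At $\delta=\delta^*$, the function $\kappa$ is analytic in $(v,x)$ on $(0,\infty)\times\mathbb R^{J-1}$. So it equals an analytic function $\kappa_0(v)$ there, and $\kappa_0(v)-1/\gamma$ is flat at $z^*$.

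Define two analytic functions on $\mathbb R^{2J}$:

$$\Phi_1=q_1r_2+\kappa_0(V)A_{12},\qquad\Phi_2=q_2r_1+\kappa_0(V)A_{12}.$$

Let $m_j^0(\delta_j)$ denote $m_j$ with its other arguments fixed at $\delta^*$. By (6) and (8),

$$\Phi_2-\frac{m_1^0(\delta_1)}{m_2^0(\delta_2)}\,\Phi_1\quad\text{is flat at }z^*. \tag{9}$$

Consider four points $z_{00},z_{01},z_{10},z_{11}$, where $z_{ii'}$ has first quality $\delta_1^i$ and second quality $\delta_2^{i'}$. All their other coordinates are free. The product of the ratios $m_1^0/m_2^0$ at $z_{00}$ and $z_{11}$ equals the product at $z_{01}$ and $z_{10}$. By (9), the identity

$$\Phi_1(z_{00})\Phi_1(z_{11})\Phi_2(z_{01})\Phi_2(z_{10})=\Phi_2(z_{00})\Phi_2(z_{11})\Phi_1(z_{01})\Phi_1(z_{10}) \tag{10}$$

therefore holds to infinite order where all four points equal $z^*$. Both sides are analytic, so (10) holds for every such quadruple.

We now pass to the limit (L2). At $\delta^*$, choose $y$ with $\bar a>0$. The definition of $\kappa$ then shows that $\kappa_0(v)$ has a finite limit $\kappa_\infty$ as $v\to\infty$. Hence, for any $\delta$ and $y$,

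$$\Phi_1\to\bar q(1-\bar r)-\kappa_\infty\bar a,\qquad\Phi_2\to(1-\bar q)\bar r-\kappa_\infty\bar a .$$

Let $(\beta^\dagger,D^\dagger)$ be an independent copy of $(\beta,D)$. The two limits are integrable in $y$, with integrals

$$h_1(\Delta)=E[\beta^\dagger(D-D^\dagger)^+]-\kappa_\infty,\qquad h_2(\Delta)=E[\beta(D-D^\dagger)^+]-\kappa_\infty .$$

In (10), set $(\delta_1^0,\delta_1^1,\delta_2^0,\delta_2^1)=(\Delta,\Delta+t,0,-t)$. Take the limit (L2) at each of the four points, and integrate over their four price differences. This gives

$$h_1(\Delta)\,h_1(\Delta+2t)\,h_2(\Delta+t)^2=h_2(\Delta)\,h_2(\Delta+2t)\,h_1(\Delta+t)^2 \tag{11}$$

for all $\Delta$ and $t$.

Put $L_1=E[\beta^\dagger(\beta-\beta^\dagger)^+]$ and $L_2=E[\beta(\beta-\beta^\dagger)^+]$. Since $\beta$ is not constant, $L_1>0$ and $L_2-L_1=\operatorname{Var}(\beta)>0$. By dominated convergence,

$$\frac{(h_1(\Delta),h_2(\Delta))}{|\Delta|}\to\begin{cases}(L_1,L_2)&\text{as }\Delta\to+\infty,\\(L_2,L_1)&\text{as }\Delta\to-\infty.\end{cases}$$

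Divide (11) by $t^3$ and let $t\to+\infty$. We obtain $L_2h_1(\Delta)=L_1h_2(\Delta)$ for every $\Delta$. Now divide by $|\Delta|$ and let $\Delta\to-\infty$. This gives $L_2^2=L_1^2$, a contradiction.

The argument applies to every pair of goods, so $m_1\doteq\dots\doteq m_J$.

**Step 4: $\gamma\doteq0$.** Equation (8) now reads $\gamma\,(q_1r_2-q_2r_1)\doteq0$. If $\gamma\ne0$ on a subset of $\mathcal E$ of positive measure, then $q_1r_2=q_2r_1$ everywhere, by (F2).

The limit (L2) then gives $\bar r=\bar q$. In other words, weighting by $\beta$ leaves the distribution of $D$ unchanged. So $E[\beta D]=E[D]$ for all $\Delta$. Comparing the coefficients of $\Delta$ gives $E\beta^2=E\beta=1$, so $\beta$ is constant, a contradiction.

We have shown that $\partial g/\partial x$, $\gamma$ and $c$ vanish a.e. on $\mathcal E$, and that $\partial T$ is a multiple of the identity there. ∎

## C Proof of Theorem 2.2

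With our normalization, $\alpha=1$. Let $y=\delta-p$ and $w(y)=E\max(0,y_1+\epsilon_1,\dots,y_J+\epsilon_J)$, so that $q=\nabla w$. The distribution function $H$ of $\epsilon$ satisfies

$$H(-y)=1-\sum_j\partial_jw(y).$$

Let $\chi$ be smooth and compactly supported, and equal to one on a neighbourhood of the supports of all the $\delta-p^k$. For $t>0$, put

$$\tilde w=w+t\chi w^2,\qquad\tilde H(-y)=1-\sum_j\partial_j\tilde w(y).$$

The difference $\tilde H-H$ is $t$ times a fixed smooth function with compact support. The density $\partial_1\cdots\partial_JH$ is continuous and positive. For small $t$, the function $\partial_1\cdots\partial_J\tilde H$ is therefore a smooth positive density, with distribution function $\tilde H$.

Let $\tilde\epsilon$ have this distribution, and set $\tilde\alpha=1$. The corresponding surplus is

$$\int_0^\infty\big[1-\tilde H(s\mathbf 1-y)\big]\,ds=\int_0^\infty\sum_j\partial_j\tilde w(y-s\mathbf 1)\,ds=\tilde w(y).$$

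Hence $\tilde q=\nabla\tilde w$, and this equals $(1+2tw)q$ near every observed point. Set

$$\tilde\delta=\delta,\qquad\tilde M^k=\frac{M^k}{1+2t\,w(\delta-p^k)}.$$

This structure satisfies Assumption 1 and has the same $\lambda^k$. At the observed points, for all $j$ and $l$,

$$\frac{\partial\ln\tilde q_j}{\partial p_l}=\frac{\partial\ln q_j}{\partial p_l}-\frac{2t\,q_l}{1+2tw}<\frac{\partial\ln q_j}{\partial p_l}.\qquad∎$$

## D Proof of Theorem 2.3

Take a realization for which the conclusion of Theorem 2.1 holds. The two functions in (2) are analytic, so they agree everywhere. As all prices tend to $-\infty$, both $Q$ and $\tilde Q$ tend to one. Hence $\mu=1$.

With $b=\tilde\delta-a\delta$, we obtain $\tilde q(ad+b,p)=q(d,p)$ for all $d,p\in\mathbb R^J$. The probabilities of not buying therefore agree:

$$\Pr\big(a\tilde\beta d+\tilde e+\tilde\beta b\le p\big)=\Pr(\beta d+e\le p)\quad\text{for all }d,p.$$

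It follows that the characteristic functions of $(a\tilde\beta,\tilde e+\tilde\beta b)$ and $(\beta,e)$ agree at all points $(t'd,t)$. These points are dense in $\mathbb R^{J+1}$, so the two vectors have the same distribution. Equivalently, $(\tilde\alpha,\tilde\epsilon)$ is distributed as $(a\alpha,a\epsilon-b)$.

In particular, $\tilde\beta$ and $\tilde e$ are integrable, and

$$a=E\beta/E\tilde\beta,\qquad b=(Ee-E\tilde e)/E\tilde\beta .$$

So $a$ and $b$ do not depend on the realization or on the matching. Finally, $\tilde q(\tilde\delta,p^k)=q(\delta,p^k)$ and $\tilde\lambda^k=\lambda^k$ give $\tilde M^k=M^k$. ∎

## E Proof of Theorem 2.4

### E.1 Part 1

Assumption 4 implies that $\alpha$ is not constant, since otherwise $q_1r_2=q_2r_1$. So Lemma B.1 applies.

By Assumption 4, there are nine values of $x$ at which the nine functions form a nonsingular matrix, for some $(\delta,v)$. Its determinant is analytic in $(\delta,v)$. The functions are therefore independent on the curve indexed by $(\delta,v)$ for a.e. $(\delta,v)$.

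For $J=2$, property (5) reads

$$N_{12}A_{11}+(N_{22}-N_{11})A_{12}-N_{21}A_{22}+\gamma\big[q_1(N'r)_2-q_2(N'r)_1\big]+q_1(N'c)_2-q_2(N'c)_1=0 .$$

By Lemma B.4, this holds with frozen coefficients on the curve through almost every point of $\mathcal E_T$. Independence gives $N_{12}=N_{21}=0$, $N_{11}=N_{22}$, $\gamma N=0$ and $N'c=0$. Since $N$ is invertible, $\gamma=0$ and $c=0$.

This is the conclusion of Lemma B.2. Appendices B.1 and D make no other use of $J\ge3$, so they apply unchanged. ∎

### E.2 Part 2

Put $t_j=\delta_j-\alpha p_j+\nu_j$ and $s_j=e^{t_j}/(1+e^{t_1}+e^{t_2})$. Then

$$V=E[\beta\ln(1+e^{t_1}+e^{t_2})],\quad q_j=E[s_j],\quad r_j=E[\beta s_j],\quad A_{jl}=E[s_j(1\{j=l\}-s_l)].$$

Let $p_j^\circ$ be the price at which good $j$, offered alone, yields surplus $v$. Fix $\delta$, and choose $v$ such that $p_1^\circ$ and $p_2^\circ$ are nonzero. Suppose that, on this indifference curve,

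$$\sum_{j\le l}\theta_{jl}A_{jl}+\sum_{j,l}\omega_{jl}\,q_jr_l+\sum_j\tau_jq_j=0 . \tag{12}$$

We show that all coefficients vanish by expanding (12) as $p_2\to\infty$.

Let $\underline\alpha$ be the minimum of the support of $\alpha$, and let $\Lambda$ be the logistic distribution function. Define

$$\sigma=\Lambda(\delta_1-\alpha p_1^\circ+\nu_1),\qquad\langle f\rangle=E[e^{t_2}(1-\sigma)f].$$

Let $q_1^\circ$, $r_1^\circ$ and $A_{11}^\circ$ be the values when good 1 is offered alone at $p_1^\circ$.

Offering good 2 adds at most $E[\beta e^{t_2}]$ to surplus, so $p_1-p_1^\circ=O(e^{-\underline\alpha p_2})$ along the curve. The integrands above have uniformly bounded second derivatives in $(p_1,e^{t_2})$. Write $\approx$ for equality up to $O(e^{-2\underline\alpha p_2})$. Taylor's formula gives $p_1-p_1^\circ\approx\langle\beta\rangle/q_1^\circ$ and, for constants $d_1,d_2,d_3$,

$$q_1\approx q_1^\circ-\langle\sigma\rangle+d_1\langle\beta\rangle,\qquad r_1\approx r_1^\circ-\langle\beta\sigma\rangle+d_2\langle\beta\rangle,$$

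$$A_{11}\approx A_{11}^\circ+\langle2\sigma^2-\sigma\rangle+d_3\langle\beta\rangle,$$

$$q_2\approx A_{22}\approx\langle1\rangle,\qquad r_2\approx\langle\beta\rangle,\qquad A_{12}\approx-\langle\sigma\rangle .$$

Substituting in (12) yields

$$\theta_{11}A_{11}^\circ+\omega_{11}q_1^\circ r_1^\circ+\tau_1q_1^\circ=0 \tag{13}$$

and $\langle\Psi\rangle\approx0$, where, for constants $k_0,k_1,k_2$,

$$\Psi=k_0+k_1\beta+(k_2-\omega_{11}q_1^\circ\beta)\,\sigma+2\theta_{11}\sigma^2 .$$

Let $\psi(\alpha)=E_\nu[e^{\nu_2}(1-\sigma)\Psi]$, where $E_\nu$ integrates over $\nu$ only. Define

$$G(z)=E\big[e^{(2\underline\alpha-\alpha)z}\,\psi(\alpha)\,1\{\alpha<2\underline\alpha\}\big],\qquad z\in\mathbb C .$$

This function is entire, of exponential type, and bounded on $\{\operatorname{Re}z\le0\}$. Since $\langle\Psi\rangle\approx0$, it is also bounded on the positive real axis. The Phragmén–Lindelöf principle, applied to the two remaining quadrants, shows that $G$ is bounded, hence constant. It tends to zero as $z\to-\infty$, so $G=0$.

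By uniqueness of Laplace transforms, $\psi(\alpha)=0$ almost surely on $\{\alpha<2\underline\alpha\}$. This event has positive probability and $\alpha$ has no atoms, so $\psi$ has uncountably many zeros.

Let $\phi_n(\alpha)=E_\nu[e^{\nu_2}(1-\sigma)\sigma^n]$, which is analytic in $\alpha\in\mathbb R$. Multiplying $\psi$ by $\alpha$, we conclude that

$$(k_0\alpha+k_1)\,\phi_0+(k_2\alpha-\omega_{11}q_1^\circ)\,\phi_1+2\theta_{11}\alpha\,\phi_2=0\quad\text{for all real }\alpha .$$

As $\alpha p_1^\circ\to+\infty$, dominated convergence shows that $e^{n\alpha p_1^\circ}\phi_n(\alpha)$ has a finite positive limit. The three polynomial coefficients therefore vanish in turn:

$$k_0=k_1=k_2=\omega_{11}=\theta_{11}=0 .$$

Equation (13) then gives $\tau_1=0$. Exchanging the goods gives $\theta_{22}=\omega_{22}=\tau_2=0$. With these six coefficients equal to zero, the expansions give $k_0=\omega_{21}r_1^\circ$, $k_1=\omega_{12}q_1^\circ$ and $k_2=-\theta_{12}$. So the last three coefficients vanish as well. ∎

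### E.3 Part 3

The mixture satisfies Assumptions 1.1 and 3, and its $q$, $r$ and $A$ are affine in $t$. Denote the nine functions by $f_0,\dots,f_8$. The vector field $X=q_2\partial_{p_1}-q_1\partial_{p_2}$ is nonvanishing and tangent to the indifference curves. At any fixed $(\delta,p)$, the Wronskian

$$\det\big(X^if_n\big)_{0\le i,n\le8}$$

is a polynomial in $t$.

Analytic functions on a connected curve are linearly independent exactly when their Wronskian is not identically zero. By part 2, we can therefore choose $(\delta,p)$ at which this polynomial is nonzero for $t=1$. It has finitely many roots, and Assumption 4 holds at every other $t$. ∎
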